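\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{restated}{Theorem \ref{T:noise}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\begin{frontmatter}

\title{A Sharp Alignment Threshold for Multi-View Kernel Fusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how weak the individual views of a dataset may be before fusing their kernels fails to reveal a shared class structure. The $M$ samples belong to a fixed number of classes of comparable size, and the $L$ views are independent given the classes. Within a view we assume only that samples of the same class are exchangeable. Each view supplies a kernel matrix which, with its diagonal removed, has stable rank proportional to $M$ and alignment at least $\sqrt{b_l/M}$ with every class contrast. We show that if $\sum_l b_l/(1+b_l)>1$, then an unsupervised spectral method, given the bounds $b_l$, finds a vector whose correlation with the classes is bounded away from zero in probability. If the sum is smaller than $1$, there are data satisfying the same assumptions on which every estimator fails. For two views, the threshold is reached when the product of the alignments equals $1/M$. The method calibrates each kernel by a convex program and then fuses the kernels by hopping between views, as in multi-view diffusion maps. As an application, for two balanced classes it attains the Gaussian threshold of high-dimensional canonical correlation analysis with no moment or independence assumptions on the features within a view.
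\end{abstract}
\end{frontmatter}

\section{Introduction}

The dominant variation in a high-dimensional measurement often belongs to the sensor rather than to the phenomenon being measured. A kernel method such as Diffusion Maps \cite{CL} then returns a faithful description of the wrong variable. A second sensor offers a remedy: if the interferences in the two sensors are independent, whatever they have in common should be signal.

Many fusion methods rest on this principle, among them two-view spectral clustering \cite{DeSa}, two-manifold methods \cite{Boots} and alternating diffusion \cite{LT}. Lindenbaum, Yeredor, Salhov and Averbuch \cite{MVDM} proposed Multi-View Diffusion Maps (MVDM), in which a random walk must change its view at every step. Following \cite{Boots}, they argued that a product of kernels cancels view-specific noise when the number of samples tends to infinity and the feature maps satisfy a linearity condition.

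That argument leaves the quantitative question open. With $M$ samples, how much must each kernel know about the shared variable for fusion to succeed? Exact answers have been found for specific noise models (Section \ref{S:problem}). The interference in a real sensor, however, has its own geometry, and the entries of its kernel matrix are strongly dependent.

We answer the question for a shared class label, without modeling the interference. One number per view is enough. If $b_l$ is $M$ times the squared alignment of the $l$-th kernel with the classes, the relevant quantity is
\begin{equation}\label{E:Phi}
\Phi(b)=\sum_{l=1}^L\frac{b_l}{1+b_l}.
\end{equation}
The results assume finitely many classes of comparable size and views that are independent given the classes. They are as follows.
\begin{enumerate}
\item For arbitrary kernels of stable rank proportional to $M$, we give a spectral method that uses lower bounds $b_l$ and achieves non-vanishing correlation with the classes whenever $\Phi(b)>1$ (Theorem \ref{T:main}). The kernels may be sparse or dense, and their rows may be very different from one another.
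\item We show that the threshold cannot be lowered. For every $b$ with $\Phi(b)<1$ there are data on which no estimator succeeds, whatever its running time (Theorem \ref{T:lower}). In particular, no finite $b_1$ guarantees recovery from a single view.
\item For two classes, and kernels whose powers have asymptotically constant diagonals, the same formula describes each individual data distribution. Here $b_l$ is a chi-square divergence between two spectral measures of view $l$. Above the threshold our method succeeds, and below it no polynomial in the kernels has an informative outlier (Theorem \ref{T:poly}).
\item For two balanced classes we deduce guarantees for linear kernels and for bounded-degree neighborhood graphs that do not depend on the distribution of the data.
\end{enumerate}

Section \ref{S:back} gives background, and Section \ref{S:problem} states the problem and reviews prior work. The method and the main theorem appear in Section \ref{S:method}, and the analysis in Section \ref{S:analysis}. Sharpness is treated in Section \ref{S:sharp} and applications in Section \ref{S:app}. Section \ref{S:disc} discusses limitations. The longest proof is in the Appendix.

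\section{Background}\label{S:back}

\subsection{Multi-View Diffusion Maps (MVDM)}
Given symmetric kernel matrices $K_1,\dots,K_L\in\R^{M\times M}$, the multi-view kernel of \cite{MVDM} is the $LM\times LM$ matrix with blocks
\begin{equation}\label{E:Khat}
\widehat K_{ll'}=K_lK_{l'}\quad(l\ne l'),\qquad \widehat K_{ll}=0 .
\end{equation}
Its powers are sums over \emph{alternating} sequences of views $(l_1,\dots,l_k)$, those with $l_j\neq l_{j+1}$ for all $j$. The function $\Phi$ counts such sequences. If $v_l\ge0$ and $\Phi(v)<1$, then
\begin{equation}\label{E:count}
\sum_{k\ge0}\ \sum_{(l_1,\dots,l_k)\text{ alternating}}v_{l_1}\cdots v_{l_k}=\frac1{1-\Phi(v)} .
\end{equation}
To see this, expand $\sum_n\Phi(v)^n$, merge runs of equal indices, and use $\sum_{j\ge1}(v_l/(1+v_l))^j=v_l$. Applying \eqref{E:count} to a slightly larger multiple of $v$ shows that the sequences of length $k$ contribute $O(\omega^k)$ for some $\omega<1$.

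\subsection{Kernel alignment}
The alignment \cite{align} of a symmetric matrix $W$ with a unit vector $s$ is $s^TWs/\|W\|_F$, the cosine of the angle between $W$ and $ss^T$. The stable rank of $W$ is $\|W\|_F^2/\|W\|^2$, where $\|\cdot\|$ is the operator norm. We study kernels whose stable rank is proportional to $M$. This is typical of neighborhood graphs of bounded degree, and of centered kernels when the dimension is comparable to $M$. Alignments are then at most of order $M^{-1/2}$.

Throughout, $M\to\infty$, and ``w.h.p.'' means with probability tending to one. We write $\diag(A)$ for the vector of diagonal entries of $A$, and $P_0=I-\one\one^T/M$ for the centering matrix.

\section{Multi-view recovery - Problem formulation and prior work}\label{S:problem}

Sample $i$ has an unobserved label $\theta_i\in\{1,\dots,r\}$. View $l$ is a dataset $X^l=(x^l_1,\dots,x^l_M)$ with values in an arbitrary space. The numbers $r$ and $L$ are fixed, while the spaces and distributions may change with $M$.

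\medskip\noindent
\textbf{(A1)} W.h.p.\ every class has size $M_c\ge\alpha M$, where $\alpha>0$ is fixed. Given the labels, the views are independent, and the law of each view is invariant under permutations of the samples within classes.
\medskip

The second sentence holds for i.i.d.\ samples whose views are independent given the label. Let $S\in\R^{M\times r}$ have as its columns the class indicators scaled to unit length, and let $P=SS^T$. A \emph{contrast} is a unit vector that is constant on classes and orthogonal to $\one$. For two classes there is just one, up to sign.

A \emph{matrix of view $l$} is a matrix computed from $X^l$ by a rule that commutes with reordering the samples. Each view supplies one such matrix $W_l$, for instance a centered kernel with its diagonal removed.

\medskip\noindent
\textbf{(A2)} $W_l$ is symmetric with zero diagonal. For fixed $\kappa<\infty$ and $b_l>0$, w.h.p.
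\[
\|W_l\|_F^2\le M,\qquad \|W_l\|\le\kappa,\qquad s^TW_ls\ge\sqrt{b_l}\quad\text{for every contrast }s .
\]

With the scaling $\|W_l\|_F^2=M$, this says that the stable rank is at least $M/\kappa^2$ and the alignments are at least $\sqrt{b_l/M}$. Some condition like the norm bound is needed. A view that reveals the binary labels of $C\sqrt M$ random samples, and nothing else, has a kernel with $b\approx C^2$ but carries no information on the remaining samples.

The goal is to compute from the views a unit vector $\hat s\perp\one$ whose \emph{overlap} $\|P\hat s\|$ does not tend to zero. The overlap is the largest correlation between $\hat s$ and a contrast.

\subsection{Co-training and multi-view mixtures}
Blum and Mitchell \cite{BM} showed that conditional independence allows a weak predictor to be improved using unlabeled data; see also \cite{BB}. They also described learning from two discrete views through the components of a bipartite graph, and our lower bound uses this model. Spectral methods for multi-view mixtures \cite{CKLS,Song} come with polynomial sample bounds, which do not locate a threshold.

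\subsection{Canonical Correlation Analysis (CCA) and spiked models}
The threshold of high-dimensional CCA was found for Gaussian data in \cite{BHPZ} and for linear models with independent entries in \cite{MaYang}. Sharp spectral thresholds for any fixed number of spiked Wigner views are given in \cite{YSL}. For the sparse stochastic block model, the Kesten--Stigum threshold was attained in \cite{Mas,MNS}. These results treat their models in more detail than we do, and they use independence of the noise inside each view.

\subsection{Kernel-based sensor fusion}
Ding and Wu \cite{DW1,DW2} analyzed products of kernel matrices under high-dimensional additive noise. Ding, Shen and Wu \cite{DSW} proposed a version of MVDM with adaptive bandwidths for noisy data. In our setting the noise need not be additive, and the kernel need not be a function of a distance.

\subsection{Randomly permuted matrices}\label{S:reduce}
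Assumption (A1) connects the problem to permutation-invariant random matrices. Their mixed moments are studied in \cite{Male,ACDGM}. The absence of outliers was proved for random regular graphs in \cite{Fri} and for polynomials in random permutation matrices in \cite{BC}. Good permutations of given matrices are shown to exist in \cite{MSS}. For rotation-invariant matrices, the spectral measure of a fixed vector is described by conditional freeness \cite{CDG}. Our tools belong to this line of work, and we prove them in the form needed here.

We use the following reduction throughout. By (A1), applying independent uniform class-preserving permutations $\pi_1,\dots,\pi_L$ to the views does not change the joint law. We condition on the labels and on the original data. The matrices of view $l$ are then deterministic matrices conjugated by $\pi_l$. Norms, class averages and the compressions $S^TAS$ do not depend on $\pi_l$, and all our hypotheses are expressed through such invariant quantities. It therefore suffices to treat deterministic sequences that satisfy the hypotheses.

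\section{The proposed approach for kernel fusion}\label{S:method}

Suppose that $\Phi(b)>1$. Let $t_*<1$ solve $\Phi(t_*b)=1$, and fix $t\in(t_*,\sqrt{t_*})$. Then
\begin{equation}\label{E:t}
\Phi(t^2b)<1<\Phi(tb).
\end{equation}
The left inequality will keep the noise bounded, and the right one will make the signal grow.

\begin{algorithm}[H]
\caption{Calibrated multi-view fusion}\label{A:main}
\textbf{Input:} $W_1,\dots,W_L$, the bounds $b_l$, a number $t$ satisfying \eqref{E:t}, and $\tau>0$.\\
\textbf{Output:} A unit vector $\hat s\perp\one$.
\begin{algorithmic}[1]
\STATE For each $l$, let $C_l$ be the Frobenius projection of $I+2\sqrt{b_l}\,W_l$ onto the convex set
$\{C\succeq0:\ \diag(C)=\one,\ \|C-I\|_F^2\le b_lM\}$.
\STATE For each $l$, form the vectors $z=M^{-1/2}P_0\diag(C_l^2)$ and $z=M^{-1/2}P_0\diag(W_lC_l)$. If one of them has $z^TW_{l'}z>\tau$ for some $l'\neq l$, return $z/\|z\|$.
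\STATE Otherwise, set $G_l=I+tP_0(C_l-I)P_0$ and
\begin{equation}\label{E:H}
H=\sum_{l=1}^LG_l^{-1}-(L-1)I .
\end{equation}
Return a unit eigenvector for the smallest eigenvalue of $H$ on $\one^\perp$.
\end{algorithmic}
\end{algorithm}

Step 2 covers the case in which a simple statistic of one view already separates the classes. Another view is used to confirm it.

\begin{theorem}\label{T:main}
Let $r\ge2$. Assume (A1), (A2) and $\Phi(b)>1$. Fix $t$ as above, and let $\tau>0$ be small enough in terms of $\alpha,b,t$. For every $\varepsilon>0$ there is $c>0$, depending only on $\varepsilon,L,\alpha,\kappa,b,t,\tau$, such that the output of Algorithm \ref{A:main} satisfies
\[
\liminf_{M\to\infty}\Prob\big(\|P\hat s\|\ge c\big)\ge1-\varepsilon .
\]
\end{theorem}

The proof is completed in Section \ref{S:proof}. For two views the condition is $b_1b_2>1$. For $L$ views of equal quality it is $b_l>1/(L-1)$.

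\subsection{Interpretation as hopping between views}
Put $B_l=G_l-I$, so that $H=I-\sum_lB_l(I+B_l)^{-1}$. When the $B_l$ are small, the argument for \eqref{E:count} gives
\[
H^{-1}=I+\sum_lB_l+\sum_{l\ne l'}B_lB_{l'}+\cdots ,
\]
the sum over all walks that change view at every step. This identity is familiar in free probability \cite{Haa}. The matrix $H$ has the form of the Bethe Hessian \cite{SKZ} and of the Bayesian committee rule \cite{Tresp}. It is also equivalent to a multi-view kernel.

\begin{lemma}
Suppose $G_l\succeq\gamma I$ with $0<\gamma\le1$. Let $\beta=\gamma/L$, and define $K_l\succ0$ by
\[
(I+K_l^2)^{-1}=\beta G_l^{-1}+(1-\beta)\tfrac{L-1}{L}I .
\]
Then the number of eigenvalues of the matrix $\widehat K$ in \eqref{E:Khat} above $1$ equals the number of negative eigenvalues of $H$.
\end{lemma}

\begin{proof}
The right side lies strictly between $0$ and $I$, so $K_l$ is well defined. Let $V$ be the block column of the $K_l$, and let $\Lambda$ be block diagonal with blocks $I+K_l^2$. Then $\widehat K-I=VV^T-\Lambda$. Its number of positive eigenvalues equals the number of eigenvalues above $1$ of $V^T\Lambda^{-1}V=I-\beta H$.
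\end{proof}

\subsection{Kernel calibration}
Step 1 turns an arbitrary kernel into a correlation matrix without using the labels. The next lemma shows that the signal-to-noise ratio survives. The step is related to the nearest correlation matrix problem \cite{Higham} and to the correlation-preserving projection of \cite{HS}. We omit the view index.

\begin{lemma}\label{L:cal}
Let $W$ satisfy the conditions in (A2). Then $\|C\|\le1+2\kappa\sqrt b$. Suppose also that, for each of the vectors $\diag(C^2)$ and $\diag(WC)$, every class average is within $\rho$ of the overall average. Then every contrast satisfies
\[
s^T(C-I)s\ge b-(1+2\sqrt b)\rho ,
\]
and every class average of $\diag((C-I)^2)$ is at most $b+\rho$.
\end{lemma}

\begin{proof}
Put $\sigma=\|C-I\|_F/\sqrt M\le\sqrt b$. The identity is strictly feasible, so the Karush--Kuhn--Tucker conditions hold. Divide them by one plus the multiplier of the norm constraint. This gives
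\[
C-I=aW+D+N,\qquad D\text{ diagonal},\quad N\succeq0,\quad NC=0,
\]
where $0<a\le2\sqrt b$, and either $a=2\sqrt b$ or $\sigma=\sqrt b$.

Comparing diagonals gives $D_{ii}=-N_{ii}\le0$. A unit leading eigenvector $x$ of $C$ has $Nx=0$. Hence $\|C\|\le1+a\,x^TWx\le1+2\kappa\sqrt b$.

Multiplying on the right by $C$ gives $D_{ii}=(C^2)_{ii}-1-a(WC)_{ii}$. By Cauchy--Schwarz, $\tr D/M\ge\sigma^2-a\sigma$. Since $s^TDs$ is a convex combination of the class averages of $\diag(D)$,
\[
s^T(C-I)s\ge a\sqrt b+\sigma^2-a\sigma-(1+2\sqrt b)\rho .
\]
The first three terms sum to $b$ if $\sigma=\sqrt b$, and to $b+(\sigma-\sqrt b)^2$ if $a=2\sqrt b$. The last claim holds because $((C-I)^2)_{ii}=(C^2)_{ii}-1$ has overall average $\sigma^2$.
\end{proof}

\section{Spectral analysis of the fused kernel}\label{S:analysis}

In Theorems \ref{T:noise} and \ref{T:signal} we assume (A1) and $L\ge2$. We let $G_l$ be any symmetric matrices of the respective views such that, for a fixed $\gamma>0$, w.h.p.
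\begin{equation}\label{E:G}
\gamma I\preceq G_l\preceq\gamma^{-1}I,\qquad \max_i|(G_l)_{ii}-1|=o(1).
\end{equation}
The matrix $H$ is defined by \eqref{E:H}.

\subsection{View-specific noise}
The unit diagonal places all view-specific structure on one side of zero, whatever that structure is.

\begin{theorem}\label{T:noise}
Assume (A1), with $r\ge1$, and \eqref{E:G}. For every $\varepsilon>0$, w.h.p.\ $f^THf\ge-\varepsilon\|f\|^2$ for all $f$ with $Pf=0$.
\end{theorem}

The proof is given in the Appendix. It remains to show that the signal produces a negative eigenvalue.

\subsection{Products of kernels from different views}
The next lemma follows the counting method of \cite{Male,ACDGM}. We use a theorem of Mingo and Speicher \cite{MS}. Place an $M\times M$ matrix $A_e$ on each edge of a fixed connected directed multigraph, with loops allowed. Sum the product of the corresponding entries over all labelings of the vertices by $\{1,\dots,M\}$. The absolute value of the sum is at most $M^{\max(1,\ell/2)}\prod_e\|A_e\|$, where $\ell$ is the number of leaves of the tree of two-edge-connected components. For a graph with $w$ vertices, the exponent is therefore at most
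\[
e(w)=\max\{1,(w-1)/2\}.
\]

\begin{lemma}\label{L:words}
Fix $k\ge1$. In the setting of Section \ref{S:reduce}, let $A_j$ be a deterministic matrix of bounded norm conjugated by $\pi_{l_j}$, where $(l_1,\dots,l_k)$ is alternating.
\begin{enumerate}
\item[(a)] If all $A_j$ have zero diagonal, then $S^TA_1\cdots A_kS-\prod_j(S^TA_jS)\to0$ in probability.
\item[(b)] If one $A_j$ is a diagonal matrix $D$ with zero class averages, and the others have zero diagonal, then $\E\,S^TA_1\cdots A_kS\to0$.
\item[(c)] If all $A_j$ have zero diagonal and $l_k\ne l_1$, then $M^{-1}\tr(A_1\cdots A_k)\to0$ in probability.
\end{enumerate}
\end{lemma}

\begin{proof}
Expand the $q$-th moment of an entry of $S^TA_1\cdots A_kS$, with $q\in\{1,2\}$ in (a) and $q=1$ in (b). It is a sum over the indices along $q$ paths, with a prefactor of order $M^{-q}$. Group the terms by the partition of the indices into blocks of equal value, and by the class of each block. We may assume that the two indices of $D$ lie in one block and that no other factor has this property.

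Let $v$ be the number of blocks. The factors from view $l$ form a graph on $v_l$ of them. After averaging over the permutations, the contribution of the group is
\[
O\big(M^{-q+v-\sum_lv_l}\big)\prod_lJ_l ,
\]
where $J_l$ is the sum for the graph of view $l$ over injective labelings with the prescribed classes.

By inclusion--exclusion, $J_l$ is a bounded linear combination of sums without the injectivity condition, taken over quotients of that graph. Class restrictions are loops carrying projections. Identifying two vertices does not increase the total of $e(w)$ over the components. Hence a component with $w$ vertices costs at most $M^{e(w)}$.

A component with one vertex can only be the loop $D$. In that case, sum over its label first. The class sum of $D$ vanishes, so the result is minus the sum of $D_{ii}$ over the other labels used in that class and view. This moves the loop to another vertex, and the component costs $M^0$.

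Thus a component costs $M^{w/2}$ if $w=2$, and $M^{(w-1)/2}$ otherwise. The group has order at most $M$ to the power
\begin{equation}\label{E:exp}
-q+v-\tfrac12\sum_lv_l-\tfrac12\#\{\text{components with }w\ne2\}.
\end{equation}
A block that contains an inner index of a path meets at least two views, so $\sum_lv_l\ge2v-2q$. Therefore \eqref{E:exp} is at most $-1/2$, unless the $2q$ ends are singleton blocks, every other block meets exactly two views, and every component has two vertices.

In that case, regard the components as links. They join the blocks into disjoint simple chains. A path starts at an end and changes view at each step, so it runs along its chain without turning. If it meets the loop $D$, it must return along the link by which it came, and it cannot finish at another end. So in (b) no such group exists. In (a), only the partition into singletons remains. For that partition each view graph is a union of disjoint edges, and every proper quotient contributes zero or has a smaller exponent. Summing over classes gives the $q$-th power of the entry of $\prod_j(S^TA_jS)$, up to $o(1)$. This proves (a) and (b).

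In (c), every block meets two views. The same count shows that the second moment of the trace is $O(1)$.
\end{proof}

\subsection{The informative eigenvalue}
Put $B_l=G_l-I$ and $\Gamma_l=S^TG_lS$, and define the $r\times r$ matrix
\[
H_0=\sum_l\Gamma_l^{-1}-(L-1)I .
\]

\begin{theorem}\label{T:signal}
Assume (A1) and \eqref{E:G}. Let $v_1,\dots,v_L,\zeta>0$ be fixed, with $\Phi(v)<1$. Suppose that w.h.p.\ every class average of $\diag(B_l^2)$ is at most $v_l$, and $\lambda_{\min}(H_0)\le-\zeta$. For every $\varepsilon>0$ there is $c=c(\varepsilon,L,\gamma,v,\zeta)>0$ such that the following holds with probability at least $1-\varepsilon-o(1)$: $\lambda_{\min}(H)\le-c$, and every corresponding unit eigenvector $\psi$ has $\|P\psi\|\ge c$.
\end{theorem}

Only averages of the squared row norms enter the hypothesis. Individual rows may be much larger.

\begin{proof}
Removing the diagonal of $B_l$ changes $H$ and $H_0$ by $o(1)$ in norm, so we assume that it is zero. Let $a$ be a unit eigenvector for $\lambda_{\min}(H_0)$. Define
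\[
u_l^0=(I-P)B_lS\Gamma_l^{-1}a,\qquad x_l^k=\sum_{l'\ne l}u_{l'}^k,\qquad u_l^{k+1}=B_lx_l^k ,
\]
and, for a fixed integer $n$,
\[
f=Sa+\sum_{k=0}^n\sum_lu_l^k .
\]
Since $G_lS\Gamma_l^{-1}a=Sa+u_l^0$, we have $G_l\big(S\Gamma_l^{-1}a+\sum_{k\le n}x_l^k\big)=f+u_l^{n+1}$. Multiplying by $G_l^{-1}$ and summing over $l$ gives
\begin{equation}\label{E:Hf}
Hf=SH_0a-\sum_lG_l^{-1}u_l^{n+1}.
\end{equation}

Each $u_l^k$ is a finite sum of alternating products applied to deterministic vectors in the range of $P$. Each product is either empty or has leftmost factor $B_l$. Lemma \ref{L:words}(a) therefore gives, with errors tending to zero in probability,
\[
PB_lx_l^k\approx PB_lPx_l^k,\qquad (u_l^k)^Tu_{l'}^k\approx(u_l^k)^TPu_{l'}^k\quad(l\ne l').
\]
By induction, $Pu_l^k\to0$ and $\|x_l^k\|^2\approx\sum_{l'\neq l}\|u_{l'}^k\|^2$. For fixed $k$ all these quantities are bounded, so the errors also vanish in mean.

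Write $B_l^2=\bar D+D+A$. Here $\bar D$ is the diagonal matrix of class averages of $\diag(B_l^2)$, $D$ is diagonal with zero class averages, and $A$ has zero diagonal. Let $x=x_l^k$. By Lemma \ref{L:words}(a), $x^TAx\approx x^TPAPx\to0$. By Lemma \ref{L:words}(b), $\E\,x^TDx\to0$. Since $\bar D\preceq v_lI$,
\[
\E\|u_l^{k+1}\|^2\le v_l\sum_{l'\ne l}\E\|u_{l'}^k\|^2+o(1).
\]
By the remark after \eqref{E:count}, $\limsup_M\E\|u_l^k\|^2\le c_1\omega^k$ with $\omega<1$. Hence $\limsup_M\E\|f\|^2\le c_2$, with $c_2$ independent of $n$.

By Markov's inequality, $\|f\|^2\le2c_2/\varepsilon$ with probability at least $1-\varepsilon/2-o(1)$. Choose $n$ so large that, after discarding a further event of probability $\varepsilon/2+o(1)$, the last term of \eqref{E:Hf} contributes at most $\zeta/4$ to $f^THf$. The first term contributes $a^TH_0a$ up to a vanishing error. Thus $f^THf\le-\zeta/2$, and $\lambda_{\min}(H)\le-\zeta\varepsilon/(4c_2)$.

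Finally, Theorem \ref{T:noise} applied to $(I-P)\psi$ gives $\psi^TH\psi\ge-o(1)-3\|H\|\,\|P\psi\|$ w.h.p. Since $\|H\|$ is bounded, the claim follows.
\end{proof}

\subsection{Proof of Theorem \ref{T:main}}\label{S:proof}
\begin{proof}
We use the reduction of Section \ref{S:reduce}. Let $z$ be one of the vectors formed from view $l$ in Step 2. Its norm is bounded by Lemma \ref{L:cal}, and $Pz$ is a deterministic multiple of a contrast. With $s_0=\one/\sqrt M$,
\[
z^TW_{l'}z=s_0^T(s_0z^T)W_{l'}(zs_0^T)s_0 .
\]
The diagonal of $zs_0^T$ is uniformly $o(1)$. So for $l'\ne l$, Lemma \ref{L:words}(a) shows that $z^TW_{l'}z-z^TPW_{l'}Pz\to0$ in probability. With $\beta=\min_l\sqrt{b_l}$, we obtain w.h.p.
\begin{equation}\label{E:screen}
\beta\|Pz\|^2-\tau/2\le z^TW_{l'}z\le\kappa\|Pz\|^2+\tau/2 .
\end{equation}
By the upper bound, any vector returned in Step 2 has overlap bounded below. By the lower bound, Step 2 does return a vector if some $z$ has $\|Pz\|^2>2\tau/\beta$.

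It remains to treat deterministic data for which every $z$ has $\|Pz\|^2\le2\tau/\beta$. Then Lemma \ref{L:cal} applies with $\rho=(2\tau/(\alpha\beta))^{1/2}$. We check the hypotheses of Theorem \ref{T:signal} for the matrices of Step 3.

These matrices have bounded norm and satisfy $G_l\succeq(1-t)I$. Centering changes $C_l-I$ by a matrix of bounded Frobenius norm whose diagonal is $O(M^{-1/2})$. So \eqref{E:G} holds, and for large $M$ the class averages of $\diag(B_l^2)$ are at most $v_l=t^2(b_l+2\rho)$.

Since $G_l\one=\one$, the matrix $\Gamma_l$ preserves the subspace that corresponds to the contrasts. On that subspace $\Gamma_l\succeq(1+tb_l')I$, where $b_l'=b_l-(1+2\sqrt{b_l})\rho$. Hence
\[
\lambda_{\min}(H_0)\le\sum_l\frac1{1+tb_l'}-(L-1)=1-\Phi(tb').
\]
By \eqref{E:t}, $\Phi(v)<1<\Phi(tb')$ when $\tau$ is small, so Theorem \ref{T:signal} applies. As $H\one=\one$, an eigenvector with a negative eigenvalue is orthogonal to $\one$. The vector of Step 3 therefore has the required overlap.
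\end{proof}

\section{Sharpness of the threshold}\label{S:sharp}

\subsection{A lower bound for all estimators}

\begin{theorem}\label{T:lower}
Let $L\ge1$, $r\ge2$ and $\Phi(b)<1$. For each large $M$ there is a finite family of distributions of i.i.d.\ samples, with associated kernels, that satisfy (A1) and (A2) with $\alpha=1/(2r)$ and a fixed $\kappa$, and have the following property. If the distribution is drawn uniformly from the family, then every estimator $\hat s=\hat s(X^1,\dots,X^L)$ has $\|P\hat s\|\to0$ in probability.
\end{theorem}

\begin{proof}
Choose $\beta_l>b_l$ with $\Phi(\beta)<1$. View $l$ takes values in an alphabet of size $N_l=r\lfloor M/(r\beta_l)\rfloor$. A member of the family is specified by coloring each alphabet with $r$ colors, each used equally often. The label $\theta_i$ is uniform. Given $\theta_i$, each $x_i^l$ is an independent uniform symbol of color $\theta_i$. Then (A1) holds.

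In view $l$, join two samples if they have the same symbol and that symbol occurs at most $k+1$ times. The adjacency matrix $A_l$ has norm at most $k$. By the law of large numbers for occupancy counts, the average degree in each class converges to $d_l=\E[Y\mathbf 1_{Y\le k}]$, where $Y$ is Poisson with mean $\beta_l$. Fix $k$ so that $d_l>b_l$ for all $l$. All edges lie within classes, so $s^TA_ls\to d_l$ uniformly over contrasts. Also $\|A_l\|_F^2/M\to d_l$. Thus $W_l=\sqrt M A_l/\|A_l\|_F$ satisfies (A2).

Now link two samples whenever they share a symbol in some view. A shortest path uses an alternating sequence of views. A new sample repeats a given symbol of view $l$ with probability $1/N_l$. By \eqref{E:count}, the component of sample $1$ has bounded expected size. In particular, w.h.p.\ it does not contain sample $2$.

Given the data, the labels are constant on components. The posterior weight of such a labeling is proportional to the number of compatible colorings, hence to $\prod_{l,c}1/Z_{lc}!$. Here $Z_{lc}$ is $N_l/r$ minus the number of observed symbols of view $l$ to which the labeling gives color $c$. For the true labels, $Z_{lc}/M\to e^{-\beta_l}/(r\beta_l)$ for every $c$. Relabeling a component of bounded size changes each $Z_{lc}$ by $O(1)$ and preserves $\sum_cZ_{lc}$. It therefore changes the weight by a factor $1+o(1)$.

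So $\theta_1$ is asymptotically uniform given the data and the labels outside its component. Put $\Xi_{ij}=\Prob(\theta_i=\theta_j\mid\text{data})-1/r$. Then $\Xi_{12}\to0$ in probability, and by symmetry $\E\|\Xi\|_F/M\to0$.

When all classes have at least $M/(2r)$ samples,
\[
\|P\hat s\|^2\le\frac{2r}M\sum_{i,j}\hat s_i\hat s_j\mathbf 1_{\theta_i=\theta_j}.
\]
The right side is nonnegative. Since $\hat s\perp\one$, its expectation is $(2r/M)\,\E\,\hat s^T\Xi\hat s$, which tends to zero.
\end{proof}

In this example $\Phi=1$ is the point at which the alternating paths start to multiply. Theorem \ref{T:main} says that every other collection of kernels with the same alignments permits recovery at least as early.

\subsection{Polynomial fusion rules}
For a given distribution, the alignment may be improved by applying a function to the kernel. We now identify the best threshold that spectral operations of this kind can reach. For compactly supported probability measures write $\mu(h)=\int h\,d\mu$. The chi-square divergence is
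\[
\chi^2(\nu\|\mu)=\sup\{\nu(h)^2:\ h\text{ a polynomial},\ \mu(h)=0,\ \mu(h^2)\le1\}.
\]
An infinite value contributes $1$ to $\Phi$.

\begin{theorem}\label{T:poly}
Assume (A1) with $r=2$ and contrast $s$. Let $K_l$ be symmetric matrices of the respective views, with bounded norm and $K_l\one=0$. Suppose there are probability measures $\mu_l,\nu_l$ such that, for every polynomial $h$,
\[
\max_i|h(K_l)_{ii}-\mu_l(h)|\to0,\qquad s^Th(K_l)s\to\nu_l(h)
\]
in probability. Put $b_l=\chi^2(\nu_l\|\mu_l)$.
\begin{enumerate}
\item[(i)] If $\Phi(b)>1$, then Theorem \ref{T:main} applies to the off-diagonal parts of suitable polynomials $h_l(K_l)$, for the views with $b_l>0$.
\item[(ii)] Suppose $\Phi(b)<1$, and let $F$ be a fixed real self-adjoint noncommutative polynomial in $K_1,\dots,K_L$. The eigenvalue distribution of $F$ and its spectral measure at $s$ converge in probability to measures $\mu$ and $\nu$ with
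\[
\chi^2(\nu\|\mu)\le\frac{\Phi(b)}{1-\Phi(b)} .
\]
In particular, eigenvectors whose eigenvalues stay away from the support of $\mu$ are asymptotically orthogonal to $s$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (i), discard the views with $b_l=0$ and choose $0<b_l'<b_l$ with $\Phi(b')>1$. There are polynomials with $\mu_l(h_l)=0$, $\mu_l(h_l^2)<1$ and $\nu_l(h_l)>\sqrt{b'_l}$. The diagonal of $h_l(K_l)$ tends to zero uniformly, so its off-diagonal part satisfies (A2) with $b_l'$.

For (ii), consider an alternating product $h_1(K_{l_1})\cdots h_k(K_{l_k})$ with $k\ge1$ and $\mu_{l_j}(h_j)=0$. Its normalized trace tends to zero. This is the hypothesis if $k=1$, and Lemma \ref{L:words}(c) if $l_k\ne l_1$. Otherwise, merge the first and last factors, subtract the mean of the merged factor, and use induction on $k$. Thus the $K_l$ are asymptotically free. Since $\one$ is an eigenvector of every factor, Lemma \ref{L:words}(a) shows that the quadratic form of the product at $s$ tends to $\prod_j\nu_{l_j}(h_j)$. Every polynomial $q$ in the $K_l$ is a constant plus a sum of such products. So both limits exist, and we write $\varphi(q)=\lim s^Tqs$.

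Suppose that the limiting normalized trace of $q$ is zero. Group the products by their sequence of views $\mathbf l$, and write $q=\sum_{\mathbf l}q_{\mathbf l}$. By freeness \cite[Lemma 5.18]{NS}, the $q_{\mathbf l}$ are orthogonal for the limiting trace, and $\|q_{\mathbf l}\|_2$ is the norm in $\bigotimes_jL^2(\mu_{l_j})$. Hence $|\varphi(q_{\mathbf l})|\le\|q_{\mathbf l}\|_2\prod_j\sqrt{b_{l_j}}$. Cauchy--Schwarz and \eqref{E:count} give
\[
\varphi(q)^2\le\|q\|_2^2\Big(\frac1{1-\Phi(b)}-1\Big).
\]
Taking $q=h(F)$ with $\mu(h)=0$ proves the bound. It implies that $\nu$ is absolutely continuous with respect to $\mu$, which gives the last claim.
\end{proof}

Part (ii) covers weighted kernel sums, and also $K_1K_2^2K_1$, whose eigenvectors describe the two-view kernel \eqref{E:Khat}.

\section{Applications}\label{S:app}

In this section we assume (A1) with two balanced classes, $M_c/M\to1/2$. The entries of the contrast $s$ are then $\pm(1+o(1))M^{-1/2}$. ``Recovery'' means the conclusion of Theorem \ref{T:main}.

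\subsection{Linear kernels with arbitrary features}
Let $K_l$ be the orthogonal projection of $\R^M$ onto the span of the features of view $l$. Then $s^TK_ls$ is the fraction of the label explained by least squares regression on that view.

\begin{corollary}
Suppose that $\operatorname{rank}(K_l)/M\to\gamma_l\in(0,1)$, and that w.h.p.\ $s^TK_ls\ge\gamma_l+(1-\gamma_l)R_l^2$ for fixed $R_l>0$. Put $b_l=R_l^4(1-\gamma_l)/\gamma_l$. Recovery is possible if $\Phi(b)>1$. For two views this condition is
\begin{equation}\label{E:cca}
R_1^2R_2^2>\sqrt{\frac{\gamma_1\gamma_2}{(1-\gamma_1)(1-\gamma_2)}} .
\end{equation}
\end{corollary}

\begin{proof}
Let $A$ be the off-diagonal part of $K_l$, and let $g=\operatorname{rank}(K_l)/M$. Then $\|A\|\le1$ and $s^TAs=s^TK_ls-g+o(1)$. By concavity,
\[
\|A\|_F^2=\sum_i(K_l)_{ii}\big(1-(K_l)_{ii}\big)\le Mg(1-g).
\]
So $A/\sqrt{g(1-g)}$ satisfies (A2) with any positive constant smaller than $b_l$.
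\end{proof}

The number $R_l^2$ bounds the adjusted coefficient of determination from below. The right side of \eqref{E:cca} is the threshold for the squared canonical correlation in Gaussian CCA \cite{BHPZ}. Algorithm \ref{A:main} reaches it even when the features are heavy-tailed or dependent, and when the samples have unequal leverage.

\subsection{Neighborhood graphs}

\begin{corollary}
Let each view define a graph on the samples, by a rule that does not depend on their order. Suppose that the degrees are bounded, the average degree tends to $k_l>0$, and w.h.p.\ a fraction at least $(1+\varrho_l)/2$ of the edges lie within a class, where $\varrho_l>0$. Put $b_l=k_l\varrho_l^2$. Recovery is possible if $\Phi(b)>1$.
\end{corollary}

\begin{proof}
The adjacency matrix $A$ has bounded norm, $\|A\|_F^2/M\to k_l$, and $s^TAs\ge k_l\varrho_l-o(1)$. So $\sqrt MA/\|A\|_F$ satisfies (A2) with any positive constant smaller than $b_l$.
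\end{proof}

For two views of equal quality the condition is $k\varrho^2>1$. This is the Kesten--Stigum condition of the stochastic block model \cite{Mas,MNS}. Here it holds for graphs with arbitrary geometry, such as mutual nearest-neighbor graphs on manifolds dominated by nuisance variables.

\section{Discussion}\label{S:disc}

For conditionally independent views and kernels of stable rank proportional to $M$, the quantity $b_l/(1+b_l)$ measures the contribution of a view. Recovery is guaranteed when the contributions add up to more than one, and it can be impossible when they add up to less. Theorem \ref{T:noise} does not require the assumed values $b_l$ to be correct. An eigenvalue of $H$ that stays below a negative constant is therefore evidence of shared structure even when the alignments are unknown.

Several restrictions should be kept in mind. The shared variable takes finitely many values, and for $r>2$ Theorem \ref{T:main} requires alignment with every contrast. The guarantee concerns the calibrated kernels, which may have negative entries, and not the original Markov matrix of \cite{MVDM}. The overlap is not optimized, and its lower bound depends on the confidence level. Theorem \ref{T:lower} is a worst-case statement, so particular distributions may allow recovery below the threshold. We do not treat the case $\Phi(b)=1$ or a continuous shared variable.

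\section{Appendix}

\begin{restated}
Assume (A1), with $r\ge1$, and \eqref{E:G}. For every $\varepsilon>0$, w.h.p.\ $f^THf\ge-\varepsilon\|f\|^2$ for all $f$ with $Pf=0$.
\end{restated}

We reveal the correspondence between the views one sample at a time, and update a positive definite matrix by one hop through that sample. A hop never stays in the same view, so the update is a sum of products of independent columns and has a small mean. The use of a moving spectral barrier recalls \cite{BSS}, and elimination in random order with a martingale analysis recalls \cite{KS}.

Let $Q=\one\one^T-I\in\R^{L\times L}$. We begin with a deterministic fact.

\begin{lemma}\label{L:hop}
Let $G\succ0$, and let $E$ consist of $L$ distinct coordinate vectors, with $E^TGE\prec I$. Then $G'=G+GEQE^TG\succ0$. If $E^TF=a\one$, then
\[
F^T(G')^{-1}F\le F^TG^{-1}F-(L-1)a^2 .
\]
\end{lemma}

\begin{proof}
Positivity follows from $Q\succeq-I$ and $\|G^{1/2}E\|<1$. Put $D=I-E^TGE$, so that $0\prec D\prec I$ and $d=\one^TD^{-1}\one>L$. Since $Q^{-1}=\one\one^T/(L-1)-I$, the Woodbury identity gives
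\[
(G')^{-1}=G^{-1}-E\Big(\frac{\one\one^T}{L-1}-D\Big)^{-1}E^T .
\]
The quadratic form of the middle inverse at $\one$ is $\big(\frac1{L-1}-\frac1d\big)^{-1}\ge L-1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:noise}]
Fix a small $\delta>0$ and put $u=M^{1/100}$. In Steps 1--5, $C$ denotes constants that may depend on $\delta,L,\alpha,\gamma$.

\medskip\noindent\emph{Step 1: the process.}
We use the reduction of Section \ref{S:reduce}. Call the $LM$ pairs $(l,i)$ \emph{sites}. Sample $j$ occupies the sites $(l,\pi_l(j))$. Let $\Sigma_0$ be $1-2\delta$ times the direct sum of the $L$ unpermuted matrices. For large $M$ its diagonal entries are at most $1-\delta$.

Go through the classes in turn. Order the samples of class $c$ uniformly at random, independently of the $\pi_l$, and reveal the sites of the first $\lfloor(1-\delta)M_c\rfloor$ of them. This takes $T\le M$ steps. Let $\E_n$ and $\Prob_n$ refer to conditioning on the history before step $n$. Given this history, the sites $i_1,\dots,i_L$ of the next sample are independent and uniform in the sets $V_1,\dots,V_L$ of unused sites of the current class. These sets have a common size $m\ge\delta\alpha M$.

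Let $\Pi_n$ be the projection onto the span of the indicators $\one_{V_l}$. At step $n$, first regularize:
\[
G=(\Sigma_n^{-1}+R_n)^{-1},\qquad R_n=\delta\Pi_n+(\delta/M+\eta_n)I ,
\]
where $\eta_n\ge0$ is the least number for which $\tr G^2\le M/\delta$. Then
\begin{equation}\label{E:reg}
G\preceq\Sigma_n,\qquad\tr G^2\le M/\delta,\qquad\one_{V_l}^TG\one_{V_l}\le m/\delta .
\end{equation}
Next reveal the sample. Put $E=(e_{i_1},\dots,e_{i_L})$ and $\Delta=GEQE^TG$. Say that sites $i,j$ \emph{collide} if
\[
G_{ij}^2+\sum_kG_{ik}^2G_{jk}^2>u^{-2}.
\]
If no two sites of the sample collide, the step is \emph{good}, and we set $\Sigma_{n+1}=G+\Delta$. Otherwise it is \emph{bad}, and we set $\Sigma_{n+1}=G$. If exactly one pair collides, omit one site of that pair and add the other $L-1$ sites to a set $\mathcal B$, which is initially empty. Define
\[
Z_n=\Delta\mathbf 1_{\rm good}-\E_n\Delta .
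\]
The process stops, and is said to fail, as soon as one of the following occurs:
\begin{enumerate}
\item[(F1)] a sample has two colliding pairs, or $|\mathcal B|>u^7$;
\item[(F2)] a diagonal entry of $\sum_{j<n}Z_j$ exceeds $\delta/2$;
\item[(F3)] $\|\Sigma_n\|>u^4$.
\end{enumerate}

Since $Q$ has zero diagonal and $Q\preceq(L-1)I$, we have $\E_n\Delta\preceq\frac{L-1}mG\Pi_nG$. Moreover,
\[
\Sigma_n-G=GR_nG+GR_n\Sigma_nR_nG\succeq\delta G\Pi_nG+\eta_nG^2 .
\]
For large $M$, therefore,
\begin{equation}\label{E:drift}
\Sigma_{n+1}\preceq\Sigma_n+Z_n-\eta_nG^2 .
\end{equation}
So before failure, $G_{ii}\le1-\delta/2$ and $(G^2)_{ii}\le\|G\|\le u^4$. At a good step $\|E^TGE\|\le1-\delta/2+L/u<1$. Lemma \ref{L:hop} applies, and all the matrices remain positive definite. The estimates below refer to steps taken before failure.

\medskip\noindent\emph{Step 2: collisions.}
Sum the quantity that defines a collision over $j$, and then over $i$. This shows that a given site collides with at most $2u^{10}$ sites, and that there are at most $u^2(1+u^4)\tr G^2\le Cu^6M$ colliding pairs. Hence
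\begin{equation}\label{E:bad}
\Prob_n({\rm bad})\le Cu^6/M,\qquad\Prob_n({\rm bad}\mid i_l)\le Cu^{10}/M .
\end{equation}
The probability of two colliding pairs in one sample is at most $Cu^{20}/M^2$. Summing over the steps and using Markov's inequality, we find that (F1) has probability $o(1)$.

\medskip\noindent\emph{Step 3: the diagonal.}
Fix a site $k$. We have $\Delta_{kk}=\sum_{l\ne l'}G_{ki_l}G_{ki_{l'}}$. Thus $|\Delta_{kk}|\le L^2/u$ at a good step, and $\E_n\Delta_{kk}^2\le Cu^8/M^2$. By \eqref{E:bad} and Cauchy--Schwarz,
\[
|\E_n(Z_n)_{kk}|=|\E_n\Delta_{kk}\mathbf 1_{\rm bad}|\le Cu^7M^{-3/2},
\]
which sums to $o(1)$. The centered increments are bounded by $R=2L^2/u$, and their conditional variances sum to at most $V=Cu^8/M$. By Freedman's inequality \cite{Freed}, their partial sums exceed $x$ with probability at most $\exp(-x^2/(2V+2Rx))$. For $x=\delta/4$ this is at most $e^{-u/C}$. A union bound over $k$ shows that (F2) has probability $o(1)$.

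\medskip\noindent\emph{Step 4: the norm.}
Let $p=200$. We claim that
\begin{equation}\label{E:moment}
\E_n\tr\Sigma_{n+1}^p\le(1+Cu^3/M)\tr G^p .
\end{equation}
The difference $\tr(G+\Delta)^p-\tr G^p$ is a sum of boundedly many terms
\[
Y=\prod_{j=1}^k(G^{h_j+1})_{x_jy_j},\qquad h_j\ge1,\quad\sum_jh_j=p ,
\]
where $x_j,y_j\in\{i_1,\dots,i_L\}$ and $y_j\ne x_{j+1}$ cyclically. Call $h_j$ the degree of a factor, and call the factor \emph{mixed} if $x_j\ne y_j$. Since $G_{ii}\le1$, a factor of degree $h$ has absolute value at most $\|G\|^h$. If it is mixed, its second moment is at most $\tr G^{2h+2}/m^2\le C\|G\|^{2h}/M$, by \eqref{E:reg}. There are three cases.

If $Y$ has at least two mixed factors, Cauchy--Schwarz gives $\E_n|Y|\le C\|G\|^p/M$.

If $Y$ has no mixed factor, then at least two different sites occur in it. The numbers $(G^{h+1})_{ii}$, $h\ge0$, are the moments of a measure on $[0,\infty)$ of mass at most one. So a product of them is at most the moment of the total degree. The same holds for $\phi(h)=\tr G^{h+1}/(LM)$. Using the independence of the sites and then the log-convexity of $\phi$, we get, for some $1\le h\le p-1$,
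\[
\E_n|Y|\le C\phi(h)\phi(p-h)\le C\phi(1)\phi(p-1)\le C\tr G^p/M .
\]

Finally, suppose that $Y$ has exactly one mixed factor, of degree $h$, between $i_l$ and $i_{l'}$. For $i\in V_l$, let $\xi_i$ be the product of the unmixed factors at $i_l$ when $i_l=i$, and let $d$ be their total degree. Set $\xi_i=0$ off $V_l$. Define $\xi'$ and $d'$ in the same way for $l'$. If $d=0$, then $\xi=\one_{V_l}$. If $d\ge1$, then $\xi_i^2\le\|G\|^{2d-1}(G^2)_{ii}$. In both cases \eqref{E:reg} gives $\xi^TG\xi\le C\|G\|^{2d}M$. The average of these factors over $i_l,i_{l'}$ therefore has absolute value
\[
m^{-2}|\xi^TG^{h+1}\xi'|\le m^{-2}\|G\|^h(\xi^TG\xi)^{1/2}(\xi'^TG\xi')^{1/2}\le C\|G\|^{h+d+d'}/M .
\]
Bounding the remaining factors pointwise gives $|\E_nY|\le C\|G\|^p/M$. Also $\E_nY^2\le C\|G\|^{2p}/M$, so \eqref{E:bad} gives $|\E_nY\mathbf 1_{\rm bad}|\le Cu^3\|G\|^p/M$.

In each case $|\E_nY\mathbf 1_{\rm good}|\le Cu^3\tr G^p/M$, which proves \eqref{E:moment}.

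Write $a=Cu^3$ for the coefficient in \eqref{E:moment}. Since $G\preceq(\Sigma_n^{-1}+\delta I/M)^{-1}$, we have $\tr G^p\le\sum_\lambda\lambda^p/(1+\delta\lambda/M)$, where $\lambda$ runs over the eigenvalues of $\Sigma_n$. For $\lambda\ge a/\delta$ the denominator absorbs the factor $1+a/M$. Hence
\[
\E_n\tr\Sigma_{n+1}^p\le\tr\Sigma_n^p+La(a/\delta)^p .
\]
When the process ends, by failure or at time $T$, the expected value of $\tr\Sigma^p$ is thus at most $CMu^{3p+3}$. So (F3) has probability at most $CMu^{3-p}=o(1)$.

\medskip\noindent\emph{Step 5: the sites set aside.}
Write $X[\mathcal B]$ for a principal submatrix. Let $\Psi(X)=\|(X-I)_+\|_F^2$, the squared distance from $X$ to the set $\{X'\preceq I\}$. This function is monotone in the semidefinite order, and $\Psi(X+Z)\le\|(X-I)_++Z\|_F^2$. Put $\Psi_n=\Psi(\Sigma_n[\mathcal B])$, with $\mathcal B$ taken at time $n$.

We have $\sum_{k\in\mathcal B}(G^2)_{kk}\le u^{11}$, so $\E_n\|\Delta[\mathcal B]\|_F^2\le Cu^{22}/M^2$. Together with \eqref{E:bad}, this gives
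\[
\E_n\|Z_n[\mathcal B]\|_F^2\le Cu^{22}/M^2,\qquad\|\E_nZ_n[\mathcal B]\|_F^2\le Cu^{28}/M^3 .
\]
When $L-1$ sites are added to $\mathcal B$, no two of them collide, so their own block is $\preceq I$. Adding them increases $\Psi$ by at most $2\sum_l\sum_{k\in\mathcal B}G_{ki_l}^2$. By the second bound in \eqref{E:bad}, the expected increase is at most $Cu^{21}/M^2$. Using \eqref{E:drift} and $2xy\le x^2/M+My^2$, we obtain
\[
\E_n\Psi_{n+1}\le(1+1/M)\Psi_n+Cu^{28}/M^2 .
\]
So the final value of $\Psi$ has expectation $O(u^{28}/M)=o(1)$.

We have shown that w.h.p.\ the process reaches time $T$ without failure and $\Sigma_T[\mathcal B]\preceq(1+\delta)I$. Call this event $\Omega$. If $\eta_n>0$, then $\tr G^2=M/\delta$. Taking traces in \eqref{E:drift} therefore shows that, on $\Omega$,
\begin{equation}\label{E:eta}
0\le\tr\Sigma_T\le LM-\frac M\delta\sum_n\eta_n,\qquad\text{so that}\qquad\sum_n\eta_n\le L\delta .
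\end{equation}

\medskip\noindent\emph{Step 6: conclusion.}
Let $f$ minimize $f^THf$ among unit vectors with $Pf=0$. Choose it as a function of $\pi_1,\dots,\pi_L$, so that it is independent of the order in which the samples are revealed. Lift it to the sites by $F(l,\pi_l(j))=f_j$. Then $\|F\|^2=L$.

Condition on the permutations. At each step, the unrevealed samples of the current class $c$ form a uniform subset of size $m$. The restriction $f_c$ of $f$ to the class has sum zero. So the sum of $f$ over this subset has second moment at most $m\|f_c\|^2/M_c$, and $\E\|\Pi_nF\|^2\le L\|f_c\|^2/M_c$. Also, each sample is never revealed with probability at most $2\delta$. By Markov's inequality, with conditional probability at least $1/2$,
\begin{equation}\label{E:order}
\sum_n\|\Pi_nF\|^2\le4L,\qquad\sum_{j\text{ never revealed}}f_j^2\le8\delta .
\end{equation}

Suppose that $\Omega$ and \eqref{E:order} both hold. By \eqref{E:eta}, $\sum_nF^TR_nF\le(5L+L^2)\delta$. Applying Lemma \ref{L:hop} at every good step gives
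\[
F^T\Sigma_T^{-1}F\le\frac1{1-2\delta}\sum_lf^TG_l^{-1}f+(5L+L^2)\delta-(L-1)\sum_{j\text{ good}}f_j^2 .
\]
Each bad sample has $L-1$ sites in $\mathcal B$, so
\[
F^T\Sigma_T^{-1}F\ge F_{\mathcal B}^T\,\Sigma_T[\mathcal B]^{-1}F_{\mathcal B}\ge\frac{L-1}{1+\delta}\sum_{j\text{ bad}}f_j^2 .
\]
These two inequalities and \eqref{E:order} imply $f^THf\ge-C_L\delta$, where $C_L$ depends only on $L$.

The event $\{f^THf<-C_L\delta\}$ is determined by the permutations, and its intersection with \eqref{E:order} lies outside $\Omega$. Its probability is therefore at most $2\,\Prob(\Omega^c)=o(1)$. Since $\delta$ is arbitrary, the theorem follows.
\end{proof}

\end{document}
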